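# A Short Proof of the Characterization of Scoring Rules for Linear Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abernethy and Frongillo (2012) proved that, under a differentiability condition, a proper scoring rule for a linear property is equivalent to a Bregman score on the relative interior of the property's range. We give a short, self-contained proof of this theorem. Its one substantial step applies the definition of properness at equally spaced reports on a segment and chains the resulting inequalities. No derivative is taken, so the argument also recovers the known fact that differentiability need not be assumed.

## 1. Introduction

Suppose that a forecaster is asked for the expectation $\Gamma(\mu)=\int\rho\,d\mu$ of a random vector $\rho$, and is paid $s[r](\omega)$ when she reports $r$ and the outcome is $\omega$. The scoring rule $s$ is *proper* if the report $\Gamma(\mu)$ maximizes her expected payment under every belief $\mu$. The standard examples are

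$$s[r](\omega)=f(r)+df_r\cdot(\rho(\omega)-r)+g(\omega),\tag{1}$$

where $f$ is convex and $df_r$ is a subderivative of $f$ at $r$. The main theorem of Abernethy and Frongillo (2012, Theorem 11) says that, for reports in the relative interior of the range of $\Gamma$, there are no others.

The difficulty is that an expected score can depend on much more of $\mu$ than $\Gamma(\mu)$. One has to show that this extra dependence is the same for every report, so that it can be absorbed into $g$.

The present paper does this as follows. We place two parallel segments of distributions over a segment of reports, and cut each into $n$ equal pieces. The step from the $i$th point of the first segment to the $(i+1)$st point of the second is the same signed measure for every $i$. By properness, the score of this signed measure can only increase from each report to the next. Comparing the first report with the last and letting $n\to\infty$ gives the claim.

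The whole proof consists of Lemma 6 and Theorem 7. The other results concern the easy converse and the boundary of the range, and the proof does not use them.

## 2. Previous Work and a Discussion of Results

### 2.1. Eliciting Expectations

The representation of proper scoring rules by convex functions is due to McCarthy (1956) and Savage (1971); Gneiting and Raftery (2007) give a general treatment. Characterizations for expectations were obtained, under various assumptions, by Savage (1971), Osband and Reichelstein (1985), and Banerjee et al. (2005).

Abernethy and Frongillo (2012) allow any outcome space and assume only a condition that they call $\Gamma$-differentiability. Their Lemma 10 states that the gap in expected score between two distributions in one level set of $\Gamma$ does not depend on the report. They prove it by showing that directional derivatives vanish and then integrating along a path. They next construct $f$ from a basis of the range and a linear right inverse of $\Gamma$, whose values are signed measures.

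Frongillo and Kash (2015) unified these characterizations and removed the differentiability assumption. Their result builds on a general characterization of elicitable properties (Frongillo and Kash, 2021). That characterization represents a score by subgradients of a convex function on the space of distributions, which must be flat on each level set. It then remains to show that this function is a convex function of $\Gamma$ plus a linear term. (This outline rests on the summary in the 2021 paper and on recollection, not on a line-by-line comparison with the 2015 proof.) Li et al. (2022) extended the result of Abernethy and Frongillo to the boundary for bounded scores.

### 2.2. Monotonicity and Our Results

The contribution here is a proof, and no new theorem is claimed. We keep Abernethy and Frongillo's idea of isolating a lemma about level sets, but derive that lemma directly from the inequality that defines properness. There are no derivatives, path integrals, envelope theorems or right inverses, and there is no convex analysis on the space of distributions. A convex function appears only at the end, as a supremum of affine functions on $\mathbb R^k$, just as in the classical argument for full distributions.

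Two ingredients are borrowed from mechanism design. Subtracting two incentive constraints gives the inequality known as *weak monotonicity* (Rochet, 1987; Saks and Yu, 2005). Subdividing a segment ever more finely is familiar from proofs of revenue equivalence (Myerson, 1981; Heydenreich et al., 2009). The step that we have not seen elsewhere is to arrange that all $n$ monotonicity inequalities concern a single signed measure. They then combine by transitivity, with no error terms to estimate.

## 3. Definitions

Let $(\Omega,\Sigma)$ be a nonempty measurable space. Let $\mathcal P$ be a convex set of probability measures on it that contains every point mass $\delta_\omega$. Abernethy and Frongillo take $\mathcal P$ to consist of all probability measures.

For a measurable $h:\Omega\to[-\infty,\infty]$, write $h(\mu)=\int h\,d\mu$. We call $h$ *$\mathcal P$-quasi-integrable* if $h(\mu)$ is defined, though possibly infinite, for all $\mu\in\mathcal P$. We call it *$\mathcal P$-integrable* if these integrals are all finite. In the latter case $h$ is real valued, and $h(\cdot)$ is linear on the span of $\mathcal P$.

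A *linear property* is a map $\Gamma(\mu)=\int\rho\,d\mu$, where $\rho:\Omega\to\mathbb R^k$ has $\mathcal P$-integrable coordinates. We fix one throughout. Its range $R_\Gamma$ is convex and contains every $\rho(\omega)=\Gamma(\delta_\omega)$. We write

$$V=\operatorname{relint}(R_\Gamma)$$

for the interior of $R_\Gamma$ within its affine hull. This set is nonempty and convex. Reports come from a convex set $U$ with $R_\Gamma\subseteq U\subseteq\mathbb R^k$.

**Definition 1** *A* scoring rule *assigns a $\mathcal P$-quasi-integrable function $s[r]$ to each $r\in U$. It is* proper *if*

$$s[r](\mu)\le s[\Gamma(\mu)](\mu)\tag{2}$$

*for all $r\in U$ and $\mu\in\mathcal P$. It is* strictly proper *if, in addition, (2) is strict whenever $r\ne\Gamma(\mu)$.*

The proof of the main theorem uses (2) only for $r\in R_\Gamma$.

**Definition 2** *Two scoring rules $s$ and $s'$ are* equivalent on $V$ *if there is a $\mathcal P$-integrable $g$ with $s[r](\omega)=s'[r](\omega)+g(\omega)$ for all $r\in V$ and $\omega\in\Omega$.*

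## 4. Linear properties

**Definition 3** *Let $f:R_\Gamma\to\mathbb R$ be convex. A vector $df_r\in\mathbb R^k$ is a* subderivative *of $f$ at $r$ if the* Bregman divergence

$$D(x,r)=f(x)-f(r)-df_r\cdot(x-r)$$

*is nonnegative for all $x\in R_\Gamma$. Given a subderivative at each $r\in V$, the $(f,df,\rho)$* Bregman score *pays $f(r)+df_r\cdot(\rho(\omega)-r)$ for the report $r\in V$.*

Thus $s$ is equivalent on $V$ to a Bregman score exactly when (1) holds for all $r\in V$, with $g$ $\mathcal P$-integrable. Subderivatives at points outside $V$ do not enter this statement. We return to them in Proposition 8.

**Definition 4** *A scoring rule $s$ is* $\Gamma$-differentiable *if $t\mapsto s[\Gamma(\mu)+tv](\mu)$ is differentiable at $0$ whenever $\Gamma(\mu)\in V$ and $v$ is parallel to the affine hull of $R_\Gamma$. It is* $\Gamma$-finite *if $s[\Gamma(\mu)](\mu)$ is finite whenever $\Gamma(\mu)\in V$.*

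The first condition is the hypothesis of Abernethy and Frongillo. It implies the second, because a function is finite where it is differentiable. We will need only the second. For completeness, we begin with the easy direction, which corresponds to their Lemmas 7 and 9.

**Lemma 5** *Let $s$ be equivalent on $V$ to an $(f,df,\rho)$ Bregman score. Then $s$ is $\Gamma$-differentiable, and (2) holds whenever $r,\Gamma(\mu)\in V$. These inequalities are strict for all $r\neq\Gamma(\mu)$ if and only if $f$ is strictly convex on $V$.*

**Proof** For $r$ and $x=\Gamma(\mu)$ in $V$, integrating (1) gives

$$s[x](\mu)-s[r](\mu)=D(x,r)\ge0.$$

If $D(x,r)=0$ with $x\ne r$, then the nonnegative convex function $D(\cdot,r)$ vanishes on the segment $[r,x]$, so $f$ is affine there. Conversely, if $f$ is affine on a segment $[x,y]\subseteq V$ with midpoint $r\neq x$, then $D(x,r)+D(y,r)=0$, so $D(x,r)=0$.

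For differentiability, put $\varphi(t)=f(x+tv)$. For small $|t|$,

$$0\le D(x,x+tv)\le D(x,x+tv)+D(x+2tv,x+tv)=\varphi(2t)-2\varphi(t)+\varphi(0).$$

The right side is $o(|t|)$, since the convex function $\varphi$ has finite one-sided derivatives at $0$. ■

We now turn to the main theorem. The next lemma carries the argument.

**Lemma 6** *Let $s$ be proper and $\Gamma$-finite. Then $s[r]$ is $\mathcal P$-integrable for every $r\in V$. Moreover, if $\mu,\nu\in\mathcal P$ satisfy $\Gamma(\mu)=\Gamma(\nu)$, then $s[r](\nu-\mu)$ is the same for all $r\in V$.*

**Proof** Let $r\in V$ and $\mu\in\mathcal P$. For all small $\epsilon>0$, the point $r+\frac{\epsilon}{1-\epsilon}(r-\Gamma(\mu))$ lies in $R_\Gamma$, so it equals $\Gamma(\alpha)$ for some $\alpha\in\mathcal P$. That is,

$$\Gamma\big(\epsilon\mu+(1-\epsilon)\alpha\big)=r.\tag{3}$$

By $\Gamma$-finiteness, $s[r]$ is integrable with respect to this mixture, and hence with respect to $\mu$.

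Now let $\Gamma(\mu)=\Gamma(\nu)$ and $a,b\in V$. Apply (3) to $a$ and to $b$ with a common $\epsilon$, obtaining $\alpha,\beta\in\mathcal P$ respectively. For $t\in[0,1]$, the distributions

$$\mu_t=\epsilon\mu+(1-\epsilon)\big((1-t)\alpha+t\beta\big),\qquad \nu_t=\epsilon\nu+(1-\epsilon)\big((1-t)\alpha+t\beta\big)$$

both have property $r_t=(1-t)a+tb\in V$. Properness gives $s[r_t](\nu_u)\le s[r_u](\nu_u)$ and $s[r_t](\mu_t)\ge s[r_u](\mu_t)$. Subtracting,

$$s[r_t](\nu_u-\mu_t)\le s[r_u](\nu_u-\mu_t).\tag{4}$$

When $u=t+1/n$, the signed measure in (4) is

$$\tau_n=\epsilon(\nu-\mu)+\frac{1-\epsilon}{n}(\beta-\alpha),$$

which does not depend on $t$. Therefore

$$s[a](\tau_n)\le s[r_{1/n}](\tau_n)\le s[r_{2/n}](\tau_n)\le\dots\le s[b](\tau_n).$$

Letting $n\to\infty$ in the two outer terms gives $s[a](\nu-\mu)\le s[b](\nu-\mu)$. Exchanging $a$ and $b$ gives equality. ■

**Theorem 7** *Let $s$ be proper for the linear property $\Gamma$. If $s$ is $\Gamma$-differentiable, or merely $\Gamma$-finite, then $s$ is equivalent on $\operatorname{relint}(R_\Gamma)$ to an $(f,df,\rho)$ Bregman score.*

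**Proof** Fix $c\in V$ and put $g=s[c]$. By Lemma 6, $g$ is $\mathcal P$-integrable, and for each $r\in V$ the formula

$$A_r(\Gamma(\mu))=s[r](\mu)-g(\mu)\tag{5}$$

gives a well-defined function $A_r:R_\Gamma\to\mathbb R$. Both $\Gamma$ and the right side preserve mixtures, so $A_r$ is affine. Write $A_r(x)=A_r(r)+df_r\cdot(x-r)$ with $df_r\in\mathbb R^k$, and define the convex function $f=\sup_{r\in V}A_r$. For $x=\Gamma(\mu)$, properness gives

$$f(x)\le s[x](\mu)-g(\mu).\tag{6}$$

If $x\in V$, the right side is $A_x(x)$, so $f(x)=A_x(x)$. Hence, for all $r\in V$ and $x\in R_\Gamma$,

$$f(r)+df_r\cdot(x-r)=A_r(x)\le f(x).$$

So $df_r$ is a subderivative of $f$ at $r$, and (5) with $\mu=\delta_\omega$ is exactly (1).

It remains to check that $f$ is finite at every $x=\Gamma(\mu)\in R_\Gamma$. Let $m$ be the mixture in (3) for $r=c$. Then $s[x](m)\le s[c](m)<\infty$, so the positive part of $s[x]$ is integrable with respect to $m$, and hence with respect to $\mu$. Now apply (6). ■

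This completes the proof of the main theorem. As a supremum of affine functions, $f$ is also the restriction of a closed proper convex function on $\mathbb R^k$, in keeping with the convention of Abernethy and Frongillo.

We next consider reports outside $V$. Abernethy and Frongillo write their definition of a Bregman score with subderivatives on all of $U$, while their proof constructs them on $R_\Gamma$ and treats the scores there as finite. Some such restriction is unavoidable. Take $U=[0,1]$, $\rho(\omega)=\omega$, and the proper, $\Gamma$-differentiable score

$$s[r](\omega)=\omega\log r+(1-\omega)\log(1-r).$$

Here either $\Omega=\{0,1\}$, where some boundary scores are infinite, or $\Omega=(0,1)$, where we set $s[0]=s[1]=s[1/2]$. In both cases (1) forces $df_r$ to equal $\log\frac r{1-r}$ plus a constant. This is unbounded, so there is no subderivative at $0$ or at $1$. When the scores on $R_\Gamma$ are finite, however, our $f$ has subderivatives on all of $R_\Gamma$.

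**Proposition 8** *In Theorem 7, suppose that $s[x]$ is $\mathcal P$-integrable for every $x\in R_\Gamma$. Then $f$ has a subderivative at every point of $R_\Gamma$. If $s$ is strictly proper, then $f$ is strictly convex on $R_\Gamma$.*

**Proof** Let $x=\Gamma(\mu)$ and $c=\Gamma(\lambda)$, and put $h=s[x]-g$. For $0<t\le1$, the point $x_t=(1-t)x+tc$ lies in $V$. Properness at $(1-t)\mu+t\lambda$ and convexity of $f$ give

$$(1-t)h(\mu)+t\,h(\lambda)\le f(x_t)\le(1-t)f(x)+tf(c).$$

Letting $t\to0$ shows that (6) is an equality, that is, $f(x)=h(\mu)$. The left inequality then reads $(f(x_t)-f(x))/t\ge h(\lambda)-f(x)$.

If a convex function on $\mathbb R^k$ is finite at $x$ but has no subderivative there, then its directional derivative at $x$ toward every point in the relative interior of its domain is $-\infty$ (Rockafellar, 1970, Theorem 23.3). Applied to $f$, extended by $+\infty$ outside $R_\Gamma$, this proves the first claim.

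For the second, let $y=\Gamma(\nu)\neq x$ and $z=\theta x+(1-\theta)y$ with $0<\theta<1$. Equality in (6) and strict properness give

$$f(z)=\theta\,(s[z]-g)(\mu)+(1-\theta)(s[z]-g)(\nu)<\theta f(x)+(1-\theta)f(y).\qquad ■$$

Abernethy and Frongillo combine the two directions in their Theorem 12, where the side condition is that (2) hold for $r\notin R_\Gamma$. For sufficiency, this condition must also cover the relative boundary. For example, take $\Omega=\{0,1\}$, $\rho(\omega)=\omega$ and $U=[0,1]$. Let $s[r](\omega)=-(r-\omega)^2$ for $r>0$, and let $s[0]\equiv1$. This rule is equivalent on $V$ to a Bregman score and has no reports outside $R_\Gamma$, yet it is not proper. With that correction, the combined statement is as follows.

**Theorem 9** *A scoring rule $s$ is $\Gamma$-differentiable and proper if and only if*

1. *$s$ is equivalent on $V$ to an $(f,df,\rho)$ Bregman score, and*
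2. *inequality (2) holds whenever $r\notin V$ or $\Gamma(\mu)\notin V$.*

*Such a rule is strictly proper if and only if $f$ is strictly convex on $V$ and the inequalities in condition 2 are strict for $r\ne\Gamma(\mu)$.*

**Proof** Condition 1 is necessary by Theorem 7, and condition 2 by definition. Given condition 1, Lemma 5 supplies $\Gamma$-differentiability and settles both (2) and its strictness when $r,\Gamma(\mu)\in V$. Condition 2 covers all other pairs. ■

## 5. Bregman Scores and Prediction Markets

The link to prediction markets drawn by Abernethy and Frongillo can be read off from (1). In the market of Hanson (2003), a trader who moves the public report from $r$ to $r'$ earns $s[r'](\omega)-s[r](\omega)$. Let $s$ and $f$ be as in Theorem 7, and put

$$C(q)=\sup_{x\in R_\Gamma}\big(q\cdot x-f(x)\big).$$

For $r\in V$, the subderivative inequality says that $C(df_r)=df_r\cdot r-f(r)$. So for $r,r'\in V$, with $q=df_r$ and $q'=df_{r'}$,

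$$s[r'](\omega)-s[r](\omega)=(q'-q)\cdot\rho(\omega)-\big(C(q')-C(q)\big).$$

This is the profit from buying the bundle $q'-q$ of securities with payoff $\rho$ from a market maker with cost function $C$. In these terms, Lemma 6 says that two traders who agree on the expectation of $\rho$ agree on the value of every trade within $V$.

## References

J. D. Abernethy and R. M. Frongillo. A characterization of scoring rules for linear properties. In *Proceedings of the 25th Annual Conference on Learning Theory*, pages 27.1–27.13, 2012.

A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51(7):2664–2669, 2005.

R. Frongillo and I. A. Kash. Vector-valued property elicitation. In *Proceedings of the 28th Conference on Learning Theory*, pages 710–727, 2015.

R. M. Frongillo and I. A. Kash. General truthfulness characterizations via convex analysis. *Games and Economic Behavior*, 130:636–662, 2021. arXiv:1211.3043.

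T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5(1):107–119, 2003.

B. Heydenreich, R. Müller, M. Uetz, and R. V. Vohra. Characterization of revenue equivalence. *Econometrica*, 77(1):307–316, 2009.

Y. Li, J. D. Hartline, L. Shan, and Y. Wu. Optimization of scoring rules. arXiv:2007.02905, version of April 2022.

J. McCarthy. Measures of the value of information. *Proceedings of the National Academy of Sciences*, 42(9):654–655, 1956.

R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

K. Osband and S. Reichelstein. Information-eliciting compensation schemes. *Journal of Public Economics*, 27(1):107–115, 1985.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16(2):191–200, 1987.

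R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. In *Proceedings of the 6th ACM Conference on Electronic Commerce*, pages 286–293, 2005.

L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.
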